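# Weak convexity and slow rotation averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the worst-case behaviour of the standard gradient iteration for the Karcher mean in $\mathrm{SO}(3)$, started at the first datum and stopped when the update is shorter than $\varepsilon$. For data in a convex set it makes $O(\log(1/\varepsilon))$ updates. In every open weakly convex set that is not convex, the worst case is $\varepsilon^{-2+o(1)}$ updates. For unrestricted data it is of order exactly $\varepsilon^{-2}$. The examples consist of $O(\varepsilon^{-2})$ equally weighted rotations.**

## I. INTRODUCTION

The Karcher mean of a finite set of rotations minimizes the sum of the squared angular distances to them. It is usually computed by averaging the logarithms of the data at the current estimate, moving by the resulting vector, and repeating until this vector is shorter than a tolerance $\varepsilon$.

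Hartley, Trumpf and Dai [9] introduced weak convexity to describe the underlying cost function; see also [10]. They show that the cost of $n$ rotations is strictly convex on each of at most $\binom n3+n$ weakly convex regions. They state the iteration, following Manton [13], for data in a ball of radius less than $\pi/2$. Since balls remain weakly convex up to radius $\pi$, it is natural to ask how far its good behaviour extends.

Afsari, Tron and Vidal [1] study convergence and linear rates in convex balls. Without convexity, Riemannian gradient descent has the general bound $O(\varepsilon^{-2})$; see Boumal et al. [3]. For general smooth objectives the exponent is sharp, by examples of Cartis et al. [6], whose trajectories are unbounded, and of Carmon et al. [5], whose dimension grows as $\varepsilon\to0$. Rotation averaging is far more restricted: the domain is compact and three dimensional, and only the data can be chosen. We know of no earlier lower bound that is a power of $1/\varepsilon$ for this iteration on $\mathrm{SO}(3)$.

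We prove that the general bound is nevertheless attained, up to a constant factor (Theorem 1). Among open weakly convex sets there is a dichotomy: the worst case is at most logarithmic on the convex ones and is $\varepsilon^{-2+o(1)}$ on all others (Theorem 2). The radius $\pi/2$ in [9] is therefore an exact threshold.

The proof has two parts. First we show that a large class of functions occur as averaging costs. This class is defined by a Fourier norm used by Barron [2] and Breiman [4], and related to the Radon transform by Ongie et al. [14]. We also use the fact that mass near the cut locus can flatten the cost, familiar from work on smeariness [8]. Second, we construct a function in this class with a very long valley. The valley is modelled on Whitney's counterexample to the Morse–Sard property [17]. Winding valleys also appear in the oracle lower bounds of Vavasis [16].

## II. THE AVERAGING ITERATION

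For $v\in\mathbb R^3$ let $\exp(v)$ be the rotation through the angle $|v|$ about $v$, and let $\log$ be a shortest inverse. At a half-turn either choice is allowed. The angular distance is $d(R,A)=|\log(R^\top A)|$. For data $R_1,\dots,R_n$ put

$$F(R)=\frac1n\sum_i d(R,R_i)^2,\qquad Y(R)=\frac1n\sum_i\log(R^\top R_i).$$

Algorithm 1 of [9] is the iteration

$$R^{(0)}=R_1,\qquad R^{(m+1)}=R^{(m)}\exp\big(t_mY(R^{(m)})\big)\tag{1}$$

with $t_m=1$, stopped as soon as $|Y(R^{(m)})|<\varepsilon$. Let $\mathrm{It}(U,\varepsilon)$ be the largest number of updates it makes, over all finite data in $U$. We assume $0<\varepsilon<1$. Our lower bounds also allow arbitrary $t_m\in(0,1]$.

Following [9], a set is *weakly convex* if any two of its points are joined inside it by exactly one geodesic segment. It is *convex* if that segment always has length less than $\pi$. A weakly convex set that is not convex therefore contains two rotations at distance $\pi$.

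We begin with the upper bounds. The first is the usual descent estimate.

*Proposition 1:* For all data, $F(R\exp Y(R))\le F(R)-|Y(R)|^2$. Hence $\mathrm{It}(\mathrm{SO}(3),\varepsilon)\le\pi^2/\varepsilon^2$.

*Proof:* The map $\exp$ is 1-Lipschitz. With $v_i=\log(R^\top R_i)$, the new cost is at most $\frac1n\sum_i|Y-v_i|^2=F(R)-|Y|^2$. Also $0\le F\le\pi^2$. ∎

The second gives linear convergence with an absolute constant. The invariance of the convex hull used in its proof goes back to [1].

*Proposition 2:* If $U$ is convex, then $\mathrm{It}(U,\varepsilon)\le 1+64\log(\pi/\varepsilon)$.

*Proof:* The set $U$ is connected and has no two points at distance $\pi$. So the data have unit quaternions $a_i$ with $\langle a_i,a_j\rangle>0$. Let $\mathcal H$ be their spherical convex hull.

Let $x\in\mathcal H$, and let $\zeta\in\mathbb R^4$ satisfy $\langle\zeta,a_i\rangle\ge0$ for all $i$. On the unit sphere,

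$$\langle\zeta,\exp_xv\rangle=\frac{\sin|v|}{|v|}\Big(\langle\zeta,x\rangle\,|v|\cot|v|+\langle\zeta,v\rangle\Big).$$

The bracket is concave for $|v|<\pi$. It is non-negative at each $\log_xa_i$, hence at their average. Thus the iterates stay in $\mathcal H$.

Let $F_*$ be the minimum of $F$ on $\mathcal H$. We have $d(R_i,R_j)^2\le\pi^2(1-\langle a_i,a_j\rangle^2)$, and in $\mathbb R^4$ the average of $\langle a_i,a_j\rangle^2$ is at least $1/4$. So $F_*\le3\pi^2/4$.

At distance $\theta$, the least eigenvalue of the Hessian of a squared distance is $\theta\cot(\theta/2)\ge2(1-\theta^2/\pi^2)$. Let $\phi:[0,l]\to\mathbb R$ be $F$ along the unit speed segment from a minimizer in $\mathcal H$ to $x$. Then $\phi''\ge2(1-\phi/\pi^2)\ge0$. On $[0,l/2]$ convexity gives $\phi\le7\pi^2/8$, so $\phi''\ge1/4$ there. Hence $\phi'(l)\ge l/8$ and

$$F(x)-F_*\le l\,\phi'(l)\le8\phi'(l)^2\le32|Y(x)|^2.$$

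Proposition 1 now gives $|Y(R^{(m)})|^2\le F(R^{(m)})-F_*\le\pi^2e^{-m/32}$. ∎

## III. PRESCRIBING THE COST FUNCTION

For a density $\mu$ with respect to the Haar probability measure, write

$$T\mu(R)=\int d(R,A)^2\mu(A)\,dA.$$

This function has gradient $-2\int\log(R^\top A)\mu(A)\,dA$, and $T1$ is constant. Let $\Phi f(A)$ be the average of $f$ over the plane $\pi_A=\{R:d(R,A)=\pi\}$; this is the Funk transform [11]. Let $\Delta$ be the Laplacian of $\mathrm{SO}(3)$.

*Lemma 1 (Inversion):* For smooth $f$ put

$$Gf=\Phi\Big(\Delta^2f+\tfrac14\Delta f+\tfrac18f-\tfrac18(1-2\Delta)^{-1}f\Big).$$

Then $TGf=f-\int f$, and $\|Gf\|_{C^N}\le C_N\|f\|_{C^{N+4}}$.

*Proof:* On the $j$-th Peter–Weyl component, $\Delta$ acts as $-z$ with $z=j(j+1)$, and $\Phi$ acts as $(-1)^j/(2j+1)$. For $j\ge1$, the operator $T$ acts as

$$\frac1{(2j+1)\pi}\int_0^\pi\theta^2\big(\cos j\theta-\cos(j+1)\theta\big)d\theta=\frac{(-1)^j}{2j+1}\cdot\frac{2(2z+1)}{z^2}.$$

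The formula follows from $(2j+1)^2=4z+1$ and

$$\frac{(4z+1)z^2}{2(2z+1)}=z^2-\frac z4+\frac18-\frac1{8(2z+1)}.$$

Both $\Phi$ and $(1-2\Delta)^{-1}$ are contractions in the supremum norm and commute with translations. This gives the estimate. ∎

We now use the gnomonic chart, in which $x\in\mathbb R^3$ represents the quaternion $(1,x)/\sqrt{1+|x|^2}$. Geodesics are straight lines in this chart. If $A=\exp(\theta\omega)$ with $|\omega|=1$, then $\pi_A$ is the plane $\omega\cdot x=-\cot(\theta/2)$. Let $B=\{|x|\le10\}$ and

$$\|f\|=\int_{\mathbb R^3}(1+|\xi|)^2|\hat f(\xi)|\,d\xi .$$

This norm involves only two derivatives, so it does not bound $Gf$ pointwise. It does, however, control a majorant that depends only on the rotation axis, and such a majorant has a smooth cost.

*Lemma 2:* For $f\in C_c^\infty(B)$ there is a function $\rho(A)$, depending only on the axis of $A$, with $|Gf|\le\rho$ and $\int\rho\le C\|f\|$. For every smooth $\psi$ on $\mathrm{SO}(3)$ and every $N$,

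$$\|T(\psi\rho)\|_{C^N(2B)}\le C_{\psi,N}\|f\|.$$

*Proof:* On the plane $\omega\cdot x=s$, the invariant probability measure has density $(2\pi)^{-1}\sqrt{1+s^2}\,(1+|x|^2)^{-3/2}$ with respect to Euclidean area. Put $h=(1+|x|^2)^{-3/2}(\Delta^2f+\frac14\Delta f)$. Only planes with $|s|\le10$ meet its support. The Fourier slice theorem gives

$$|Gf(\exp(\theta\omega))|\le C\|f\|+C\int_{\mathbb R}|\hat h(t\omega)|\,dt=:\rho(\omega).$$

The function $h$ is a combination of derivatives of $f$ of order at most four, with fixed coefficients in $C_c^\infty$. Therefore

$$|\hat h(\xi)|\le C\int(1+|\xi-\zeta|)^{-6}(1+|\zeta|)^4|\hat f(\zeta)|\,d\zeta.$$

Since $\int(1+|\xi-\zeta|)^{-6}|\xi|^{-2}d\xi\le C(1+|\zeta|)^{-2}$, we obtain $\int|\hat h|\,|\xi|^{-2}d\xi\le C\|f\|$. In polar coordinates this yields $\int\rho\le C\|f\|$.

Under Haar measure, $\omega$ is uniform on $S^2$ and $\theta$ has density $(1-\cos\theta)/2\pi$ over a full period. Put

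$$\theta_0=2\arctan(\omega\cdot x),\qquad \gamma=\sqrt{\frac{1+(\omega\cdot x)^2}{1+|x|^2}}.$$

Then $T(\psi\rho)(x)$ is the average over $\omega$ of $\rho(\omega)$ times

$$\frac2\pi\int_{-\pi}^{\pi}\arccos^2\!\big(\gamma\cos\tfrac t2\big)\,\psi\big(\exp((t+\theta_0)\omega)\big)\big(1-\cos(t+\theta_0)\big)\,dt.$$

This kernel is smooth in $(x,\omega)$, because $\arccos^2$ is analytic on a neighbourhood of $[0,1]$. The last estimate follows. ∎

*Proposition 3 (Unrestricted data):* For $f\in C_c^\infty(B)$ there is a density $\mu\ge0$ of mass at most $C\|f\|$ such that $T\mu-f$ is constant on $B$.

*Proof:* Fix $\chi\in C_c^\infty(2B)$ equal to 1 on $B$. By Lemmas 1 and 2, $|G(\chi T\rho)|\le C_0\|f\|$. Take

$$\mu=(Gf+\rho)+\big(C_0\|f\|-G(\chi T\rho)\big).$$

Both brackets are non-negative, and $T\mu=f+(1-\chi)T\rho+\text{const}$. ∎

If $\|f\|$ is small, adding a constant makes $\mu$ a probability density.

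Next we confine the data to an open neighbourhood $V$ of the half-turn $H=\exp(\pi e_3)$.

*Lemma 3:* Let $N\ge2$. There are finitely many smooth probability densities supported in $V$ with the following property. The convex hull of the $(N-1)$-jets of their costs at $I$, taken modulo constants, contains a neighbourhood of zero.

*Proof:* The jets of all such densities form a convex set, so it suffices to show that zero is an interior point. Otherwise there is a supporting functional at zero. It is given by a nonzero constant coefficient operator $P(\partial_v)$, without constant term, such that the distribution

$$P(\partial_v)\,d(\exp v,A)^2\big|_{v=0}$$

is non-negative for $A\in V$. In particular this distribution is a measure.

Near $H$ write $A=\exp((\pi-s)\omega)$. For small $v$,

$$d(\exp v,A)^2=\pi^2-2\pi|h|+h^2,$$

where $h$ is the signed distance from $\exp v$ to $\pi_A$. This $h$ is smooth. It equals $s$ when $v=0$, and equals $\omega\cdot v+O(|v|^3)$ when $s=0$.

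Suppose $P$ has order $k\ge2$ and leading part $P_k$. The most singular term of the distribution is then $-4\pi P_k(\omega)\delta^{(k-2)}(s)$. As $P_k$ vanishes on no open subset of the sphere, we must have $k\le2$.

So $P=P_2+P_1$. Positivity of the singular part gives $P_2(\omega)\le0$. The one-sided limits of the regular part at $s=0$ are $2P_2(\omega)\mp2\pi P_1(\omega)$, and both are non-negative. Thus $P_2(\omega)=P_1(\omega)=0$ for all $\omega$ near $e_3$. This forces $P=0$, a contradiction. ∎

*Proposition 4 (Concentrated data):* Given $V$ and $N\ge2$, there are $\delta,c,C>0$ with the following property. Let $\Sigma=\{\xi:|(\xi_1,\xi_2)|\le\delta|\xi_3|\}$. Suppose $f$ is smooth, is supported in $|x|\le\delta/2$, and satisfies

$$\|f\|_*:=\|f\|+\int_{\mathbb R^3\setminus\Sigma}(1+|\xi|)^{N+4}|\hat f|\,d\xi\le c.$$

Then some probability density $\mu$ supported in $V$ satisfies

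$$|\nabla(T\mu-f)(x)|\le C|x|^{N-1}\qquad(x\in B).$$

*Proof:* Choose $\psi\in C_c^\infty(V)$ with $0\le\psi\le1$ and $\psi=1$ near $H$. If $\pi_A$ meets $\{|x|\le\delta\}$ and has its normal in $\Sigma$, then $d(A,H)=O(\delta)$. Take $\delta$ so small that $\psi=1$ near all such $A$. We claim that

$$\|(1-\psi)Gf\|_{C^N}\le C\|f\|_*.\tag{2}$$

Write $f=\chi f_1+\chi f_2$. Here $\hat f_1=1_\Sigma\hat f$, $f_2=f-f_1$, and $\chi$ is a fixed cutoff supported in $|x|\le\delta$ and equal to 1 on $|x|\le\delta/2$. Lemma 1 bounds the contribution of $\chi f_2$.

The wave front set of $\chi f_1$ lies in $\{|x|\le\delta\}\times\Sigma$. We use two standard facts [12, Sections 8.1–8.3]:

- Differential operators and $(1-2\Delta)^{-1}$ do not enlarge wave front sets.
- $\Phi u$ is smooth near $A$ if the wave front set of $u$ contains no conormal of $\pi_A$.

Hence $f_1\mapsto(1-\psi)G(\chi f_1)$ takes the Banach space of functions with spectrum in $\Sigma$ and finite norm $\|\cdot\|$ into $C^N$. It is continuous into distributions, so it is bounded by the closed graph theorem. This proves (2).

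Let $\nu=\psi(Gf+\rho)\ge0$. Its mass $a$ is at most $C\|f\|$. By (2) and Lemma 2, $T\nu=f+h$ with $\|h\|_{C^N(B)}\le C\|f\|_*$.

If $c$ is small, then $a\le1/2$, and there is a convex combination $\nu_0$ of the densities of Lemma 3 such that all derivatives of $h+(1-a)T\nu_0$ of orders $1,\dots,N-1$ vanish at 0. The $C^N$ norm of this function is bounded independently of $f$. Take $\mu=\nu+(1-a)\nu_0$ and apply Taylor's theorem. ∎

## IV. A LONG VALLEY

This section takes place in Euclidean space with coordinates $y$. We construct a function of bounded norm $\|\cdot\|$ having a valley of length $\ell$ and slope $1/\ell$. Fix an integer $J\ge0$, which will control the Fourier transform near the plane $\zeta_3=0$. Constants may depend on $J$, but not on the depth $L$ of the construction.

### A. The curves

Let

$$Q=[-1,1]^3,\quad Q^+=[-2,2]^2\times[2,4J+2],\quad Q^*=[-3,3]^2\times[-3,4J+3].$$

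For an integer $M\ge2$ put $b=M^3$ and $\lambda=1/(4(4J+7)M)$. Let $p_1,\dots,p_b$ be the points of $(4J+7)\lambda\{1,\dots,M\}^3$. The boxes $p_k+\lambda Q^*$ are disjoint and lie in the interior of $\frac12Q$. Define

$$\mathcal A\phi(y)=\sum_{k=1}^b\phi\big((y-p_k)/\lambda\big).$$

*Lemma 4:* There is $D\ge2$, with $D=O(\log^3M)$, such that $\|\mathcal A\phi\|\le D\lambda^{-2}\|\phi\|$ for all $\phi$ supported in $Q^*$.

*Proof:* We have $\|\mathcal A\phi\|\le\lambda^{-2}\int(1+|\zeta|)^2|\hat\phi|\,|\mathcal D|\,d\zeta$, where $\mathcal D(\zeta)=\sum_ke^{-ip_k\cdot\zeta/\lambda}$. This is a product of three Dirichlet kernels. Its period is independent of $M$, and the mean of $|\mathcal D|$ is $O(\log^3M)$.

Fix $\chi\in C_c^\infty$ equal to 1 on $Q^*$, so that $\hat\phi=(2\pi)^{-3}\hat\phi*\hat\chi$. The integral is then at most

$$C\|\phi\|\sup_{\zeta'}\int(1+|\zeta-\zeta'|)^2|\hat\chi(\zeta-\zeta')|\,|\mathcal D(\zeta)|\,d\zeta.$$

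Summing over period cells bounds the supremum by $O(\log^3M)$. ∎

Since $b\lambda\asymp M^2$ and $b\lambda^2\asymp M$, we can fix $M$ so large that

$$b\lambda^2/D\ge(b\lambda)^{1/3}\ge2.\tag{3}$$

It is here that three dimensions are needed.

Let $\Gamma_0$ be the $y_1$-axis. Choose a smooth embedded curve $\Gamma_1$ that agrees with $\Gamma_0$ outside $\frac12Q$ and meets each box $p_k+\lambda Q^*$ exactly in the segment $p_k+\lambda[-3,3]e_1$, traversed in the direction $e_1$. Number the boxes in the order visited. Obtain $\Gamma_{L+1}$ from $\Gamma_1$ by replacing its part in each cube $p_k+\lambda Q$ with $p_k+\lambda(\Gamma_L\cap Q)$.

The length $\ell_L$ added to the axis satisfies

$$\ell_0=0,\qquad\ell_{L+1}=\ell_1+b\lambda\ell_L,$$

so $\ell_L\asymp(b\lambda)^L$ for $L\ge1$.

Let $r_L(y)$ be the distance from $y$ to $\Gamma_L$. Let $s_L(y)$ be the arc length coordinate of the nearest point, normalized to equal $y_1$ on the incoming ray. Put $\mathcal N_L=\{r_L<\tau\lambda^L\}$. We choose $\tau\le1/10$ so small that, for $L=1$, the functions $r_L^2$ and $s_L$ are smooth near the closure of $\mathcal N_L$ and satisfy

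$$\tfrac12\le|\nabla s_L|\le2,\qquad\nabla s_L\cdot\nabla r_L^2=0.\tag{4}$$

### B. The function

*Proposition 5:* Let $L\ge1$, $\ell=\ell_L$ and $\kappa=D^{-L}$. Then $r_L^2$ and $s_L$ are smooth and satisfy (4) on $\mathcal N_L$. Moreover, there is $g\in C_c^\infty(Q^*)$ such that:

1) $g=\kappa r_L^2-s_L/\ell$ on $\mathcal N_L\cap Q$;
2) $\|g\|\le C$;
3) for all $k\ge0$ and $\beta>0$,
$$\int_{|\zeta_3|\le\beta|\zeta|}(1+|\zeta|)^k|\hat g|\,d\zeta\le C_k\,\beta^J\ell^{k+2}.$$

*Proof:* Let $S$ be a smooth function equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[\frac12,\infty)$. Let $\Omega$ be the union of $\overline{\mathcal N_1}$ and the cubes $p_k+\lambda Q$. Near each cube, the nearest point of $\Gamma_1$ lies on the axis of that cube. So $r_1^2$, $s_1$ and

$$q=\sum_kS\big((s_1-s_1(p_k))/\lambda\big)$$

are smooth near $\Omega$. The three functions

$$r_1^2-r_0^2,\qquad s_1-y_1-\ell_1S(y_1),\qquad q-bS(y_1)$$

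vanish on $\Omega\setminus\frac23Q$. Choose $w,u,v\in C_c^\infty(\frac34Q)$ agreeing with them, respectively, on $\Omega$. Also choose $w^0,u^0,v^0\in C_c^\infty(2Q)$ agreeing on $Q$ with $r_0^2$, $y_1$ and $S(y_1)$.

Replace each of these six functions $\phi$ by

$$\sum_{j=0}^J(-1)^j\binom Jj\phi(y-4je_3),$$

keeping its name. This changes it only in $Q^+$, which misses $\Omega\cup Q$. It multiplies the Fourier transform by $(1-e^{-4i\zeta_3})^J$.

Starting from $w_0=u_0=0$, define

$$w_{L+1}=w+\lambda^2\mathcal Aw_L,\qquad u_{L+1}=u+\lambda\ell_Lv+\lambda\mathcal Au_L.$$

These functions are supported in $\frac34Q\cup Q^+$. We claim that on $\mathcal N_L$,

$$r_L^2=r_0^2+w_L,\qquad s_L=y_1+\ell_LS(y_1)+u_L.\tag{5}$$

This is clear for $L=0$. For the inductive step, let $y\in\mathcal N_{L+1}$. By the choice of $w,u,v$, it suffices to check that $y\in\Omega$ and that at $y$

$$r_{L+1}^2=r_1^2+\lambda^2\mathcal Aw_L,\qquad s_{L+1}=s_1+\lambda\ell_Lq+\lambda\mathcal Au_L.\tag{6}$$

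Suppose first that $y=p_k+\lambda z$ with $z\in\frac78Q$. Then $y\in\Omega$, $z\in\mathcal N_L$, and

$$r_{L+1}(y)=\lambda r_L(z),\qquad s_{L+1}(y)=s_1(p_k)+(k-1)\lambda\ell_L+\lambda s_L(z).$$

Also $r_1(y)=\lambda r_0(z)$, $s_1(y)=s_1(p_k)+\lambda z_1$ and $q(y)=k-1+S(z_1)$. So (5) at $z$ gives (6).

Otherwise, $\Gamma_{L+1}$ and $\Gamma_1$ coincide within distance $\lambda/4$ of $y$. Then $y\in\mathcal N_1$, and $q(y)$ counts the replaced pieces already passed. The $\mathcal A$-terms vanish at $y$, because the sets $p_k+\lambda Q^+$ are at distance at least $\lambda$ from $\Gamma_{L+1}$. Again (6) holds.

The same two cases carry smoothness and (4) from $L$ to $L+1$.

Now put

$$g=\kappa(w^0+w_L)-(u^0+\ell v^0+u_L)/\ell.$$

Property 1 is (5). Lemma 4 gives $\|w_L\|\le CD^L$. Together with (3), it also gives

$$\frac{\|u_{L+1}\|}{\ell_{L+1}}\le C+\frac D{b\lambda^2}\frac{\|u_L\|}{\ell_L}\le C+\frac12\frac{\|u_L\|}{\ell_L}.$$

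This proves property 2.

For property 3, note that (3) implies $\lambda^{-L}\le C\ell$. Expanding the recursions writes $g$ as a sum of at most $Cb^L\le C\ell^2$ terms $\phi((y-p)/\lambda^j)$ with bounded coefficients. Here $j<L$ and $\phi$ is one of the six functions. The region of integration is invariant under dilation, and on it $|1-e^{-4i\zeta_3}|^J\le(4\beta|\zeta|)^J$. Each term therefore contributes at most $C_k\lambda^{-Lk}\beta^J$. ∎

### C. Descent along the valley

Let $\mathcal T=\{y\in\mathcal N_L:0\le s_L(y)\le\ell\}$, a subset of the interior of $Q$. By (4), $|\nabla g|\ge1/(2\ell)$ on $\mathcal T$. The next lemma allows both a distorted metric and an inexact gradient.

*Lemma 5:* Let $L$ be large and $1\le K\le\ell^{1/4}$. Let $y^{(0)}\in\Gamma_L$ have $s_L=\ell/2$. Suppose that, whenever $y^{(m)}\in\mathcal T$,

$$y^{(m+1)}=y^{(m)}-P_m\big(\nabla g(y^{(m)})+e^{(m)}\big),\qquad|e^{(m)}|\le\frac1{4\ell},$$

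where $P_m$ is symmetric with spectrum in $[h_m,Kh_m]$ and $0<h_m\le1/(100K^2)$. Then $y^{(m)}\in\mathcal T$ for all $m\le\ell^2/2$.

*Proof:* At $y^{(m)}$ write $\nabla g+e^{(m)}=a+a'$ with $a=\kappa\nabla r_L^2$. Then $|a|=2\kappa r_L$ and $|a'|\le3/\ell$. We show by induction that

$$|a|\le24K/\ell,\qquad|s_L-\ell/2|\le m/\ell.$$

Given these bounds, the next step has length at most $27K^2h_m/\ell<1/(2\ell)$. Along it, $r_L\le13K/(\kappa\ell)$. For large $L$ this is less than $\tau\lambda^L$, because (3) gives $\kappa\ell\lambda^L\ge c\ell^{1/3}$. The step therefore stays in $\mathcal N_L$ and changes $s_L$ by at most $1/\ell$.

If $|a|\le12K/\ell$, the new value of $|a|$ is at most $(12K+1)/\ell$.

Otherwise $K|a'|\le|a|/4$. Comparing with the old nearest point, the change in $\kappa r_L^2$ is at most

$$-a\cdot P_m(a+a')+\kappa|P_m(a+a')|^2\le h_m|a|^2\big(-1+\tfrac14+4K^2h_m\big)<0.$$

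So $|a|$ decreases, and the induction is complete. ∎

## V. THE MAIN RESULTS

*Theorem 1 (Unrestricted data):* There is $c>0$ such that, for all small $\varepsilon$,

$$c\,\varepsilon^{-2}\le\mathrm{It}(\mathrm{SO}(3),\varepsilon)\le\pi^2\varepsilon^{-2}.$$

*Theorem 2 (Convex and weakly convex data):* Let $U$ be open and weakly convex.

1) If $U$ is convex, then $\mathrm{It}(U,\varepsilon)\le1+64\log(\pi/\varepsilon)$.
2) If $U$ is not convex, then $\mathrm{It}(U,\varepsilon)=\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$.

The second conclusion holds for every open set containing two rotations at distance $\pi$.

In both theorems the lower bounds use $O(\varepsilon^{-2})$ rotations, and the same data work for every choice of step sizes $t_m\in(0,1]$.

*Proof of Theorems 1 and 2:* The upper bounds are Propositions 1 and 2. For the lower bounds we turn the valley into a cost function, sample data, and apply Lemma 5.

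*Parameters.* For Theorem 1 take $\eta=0$ and $J=0$.

For Theorem 2, the iteration commutes with left and right translations. We may therefore assume $I,H\in U$, and we take a neighbourhood $V\subset U$ of $H$. Fix $\eta\in(0,1/8)$. Choose $N$ with $\eta(N-7)>1$, put $k=N+4$, and choose $J\ge2k+(k+2)/\eta$.

In both cases let $g$ and $\ell$ be as in Proposition 5, with $L$ large. For a small constant $c_0>0$ put

$$\sigma=\ell^{-\eta},\quad E=\mathrm{diag}(\sigma,\sigma,\sigma^2),\quad\alpha=c_0\sigma^6,\quad f(x)=\alpha\,g(E^{-1}x).$$

*The density.* We have $\|f\|\le C\alpha\sigma^{-4}\le Cc_0$. For Theorem 1, Proposition 3 gives a probability density $\mu$ with $\nabla T\mu=\nabla f$ on $B$.

For Theorem 2, the support of $f$ shrinks to the origin as $L$ grows. If $\xi\notin\Sigma$, then $\zeta=E\xi$ satisfies $|\zeta_3|\le(\sigma/\delta)|\zeta|$. So property 3 of Proposition 5 gives

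$$\|f\|_*\le Cc_0+C\alpha\,\sigma^{J-2k}\ell^{k+2}\le Cc_0.$$

Proposition 4 provides a probability density $\mu$ supported in $V$ such that, on $E\mathcal T$,

$$|\nabla T\mu-\nabla f|\le C\sigma^{N-1}=o(\alpha/\ell).$$

*The data.* Let $R_1$ be the rotation with coordinates $Ey^{(0)}$, where $y^{(0)}$ is as in Lemma 5. For Theorem 2 it lies in $U$ when $L$ is large. Draw $R_2,\dots,R_n$ independently from $\mu$.

Temporarily set $\log=0$ at half-turns. Each component of $(R,A)\mapsto\log(R^\top A)$ is then bounded and globally subanalytic. As $R$ varies, these components form a VC-subgraph class [7, Ch. 5]. For a bounded class of this kind, the expected supremum of the difference between sample and population means is $O(n^{-1/2})$, uniformly in the distribution [15, Theorems 2.6.7 and 2.14.1].

Almost surely no four sampled rotations lie on a plane. So the choices of logarithm at half-turns and the extra datum $R_1$ change $Y$ by only $O(1/n)$. Hence there are data with

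$$\sup_R|2Y(R)+\operatorname{grad}T\mu(R)|\le Cn^{-1/2}.$$

Take $n=\lceil C_1(\ell/\alpha)^2\rceil$ with $C_1$ large. In the coordinates $y=E^{-1}x$, the covector dual to $-2Y$ then equals $\alpha(\nabla g+e)$ on $\mathcal T$, with $|e|\le1/(4\ell)$.

*The iteration.* On $Q$, the inverse $W(y)$ of the metric tensor in these coordinates has spectrum in $[c\sigma^{-2},C\sigma^{-4}]$. Since $1/(4\ell)\le|\nabla g+e|\le C$ on $\mathcal T$, we have there

$$c_1\alpha/\ell\le|Y|\le C\alpha\sigma^{-2}\le Cc_0.\tag{7}$$

Geodesics are straight lines in the coordinates $y$. For small $c_0$, the update (1) is therefore exactly

$$y\mapsto y-\tfrac12\alpha t'\,W(y)(\nabla g+e)$$

for some $t'\in[t_m/2,2t_m]$. This has the form required in Lemma 5, with $K=C\sigma^{-2}$. Indeed $K\le\ell^{1/4}$ for large $L$, and $h_mK^2\le C\alpha\sigma^{-6}=Cc_0\le1/100$.

The iterates thus remain in $\mathcal T$ for $m\le\ell^2/2$. By (7), at least $\ell^2/2$ updates are made if $\varepsilon\le c_1\alpha/\ell$.

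Given a small $\varepsilon$, choose the largest $L$ satisfying this inequality. The ratios $\ell_{L+1}/\ell_L$ are bounded, so $\varepsilon\asymp\alpha/\ell\asymp\ell^{-1-6\eta}$. Hence $n=O(\varepsilon^{-2})$, and the number of updates is at least

$$c\,\varepsilon^{-2/(1+6\eta)}.$$

For $\eta=0$ this is Theorem 1. Since $\eta>0$ may be arbitrarily small, Theorem 2 follows. ∎

*Corollary 1:* For data in a ball of fixed radius $r$, the worst-case number of updates is $O(\log(1/\varepsilon))$ if $r<\pi/2$, and $\varepsilon^{-2+o(1)}$ if $r>\pi/2$.

*Proof:* In the first case the ball is convex. In the second, its interior contains two rotations at distance $\pi$. ∎

The neighbourhood $V$ in the proof can be any fixed small ball. A tight cluster with one outlier is therefore enough for the lower bound of Theorem 2, provided the outlier is listed first.

The construction also shows that averaging costs of distributions can fail the conclusion of Sard's theorem.

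*Corollary 2:* There is a probability density $\mu$ on $\mathrm{SO}(3)$ such that the critical values of $T\mu$ contain an interval of positive length.

*Proof:* Take $J=0$ and $f=v^0+\sum_{j\ge0}b^{-j-1}\mathcal A^jv$. By Lemma 4 and (3), the series converges absolutely in $\|\cdot\|$. For $z\in Q$,

$$f(p_k+\lambda z)=\big(k-1+f(z)\big)/b.$$

Consider the point determined by the nested cubes with indices $k_1,k_2,\dots$. There $f=\sum_{j\ge1}(k_j-1)b^{-j}$, and $|\nabla f|\le C(b\lambda)^{-j}$ for every $j$. So every number in $[0,1]$ is a critical value of $f$. Apply Proposition 3 to each term of the series, add the densities, and normalize. ∎

## VI. CONCLUSIONS

For the standard averaging iteration, convexity cannot be relaxed to weak convexity without losing the fast rate. On every open weakly convex set that is not convex, the worst-case exponent is that of general non-convex gradient descent. On $\mathrm{SO}(3)$ itself the general bound is sharp up to a constant.

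These lower bounds concern the iteration (1), and say nothing about other algorithms or typical data. We have not removed the $o(1)$ in Theorem 2, nor determined the least number of rotations that the examples require.
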